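# A SHORT PROOF OF A CORRECTED RECOVERY GUARANTEE FOR THE RAND PPM CONVERTER

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The rand PPM converter of Yenduri, Gilbert, Flynn and Naraghi samples a signal where it meets randomly started ramps. Their main theorem asserts that $K=O(s/\epsilon^2)$ samples yield an accurate $s$-term approximation to a spectrum of length $N$, with probability $1-O(\epsilon^2)$. This sample count is false: we show that, already for $s=2$, every reconstruction method needs on the order of $\log N$ samples. We then give a short, self-contained proof of their error bound, for their algorithm, with $K=O\big(s\log N\,(\log^2 2s+\epsilon^{-2})\big)$. We assume independent ramp starts and a ramp that is steep compared with the signal, and we prescribe or cap the number of iterations. The main step writes the instantaneous power of a sparse signal, up to a small error, as an integral of indicator functions.

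***Index Terms*—** Compressive sampling, pulse position modulation, hard thresholding, restricted isometry

## 1. INTRODUCTION

The rand PPM converter [1] combines time-based conversion with sub-Nyquist sampling. Its decoder, ALGORITHM 1, is a least squares step followed by iterative hard thresholding. Theorem 1 of [1] bounds the error of this decoder using a number of samples that does not depend on the block length $N$. The proof given there is a sketch, and it applies estimates for a fixed vector to iterates that depend on the samples.

**That theorem cannot be proved at its stated strength, because it is false** (Theorem 4). The obstruction is the one known for nonadaptive linear measurements [2, 3], which we adapt to signal-dependent sampling times. We recall that the later journal account [4] includes a factor $\log N$ in the sample count. We have not been able to check its text and do not rely on it.

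We prove instead a corrected theorem (Theorem 1), which keeps the error bound and the cost per iteration. It differs from the original in three ways:

- The sample count gains logarithmic factors.
- The ramp must be steep enough, a condition not stated in [1].
- The number of iterations is prescribed or capped, instead of being left to a residual test alone.

The usual rigorous route to such a result combines an analysis of thresholding [5, 6] with a restricted isometry estimate, which holds most of the difficulty. Haviv and Regev [7] prove that estimate for $O(s\log^2s\log N)$ random Fourier rows, using a sequence of nets and a decomposition into amplitude bands. The same count is obtained for continuous sampling in [8] by generic chaining. Burstein, Iosevich and Krause [9] remove one logarithm for discrete transforms by entropic descent.

We prove the estimate we need from scratch, with one union bound and one integral. From [7] we take Maurey's random approximation, with a length that depends on the amplitude. Averaging over the approximation, instead of selecting a good one, is the device behind the margin bound of Schapire, Freund, Bartlett and Lee [10]. Our simplification is to integrate the resulting bound over all amplitudes, which removes the bands and the exceptional sets of [7]. A single inequality then handles both stages of the decoder.

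## 2. HARDWARE DESIGN

Scale time so that a block has length 1. Let $n$ range over the $N$ integer frequencies of the Nyquist grid, and write
$$e_n(t)=e^{2\pi\mathrm i nt},\qquad p_v=\sum_n v_ne_n\quad(v\in\mathbb C^N).$$
The input is a fixed real signal $x=p_X\neq0$ with $|x|\le A$. The $i$th ramp is $\lambda(t-\tau_i)-A$. Its start $\tau_i$ is uniform on $[(i-1)/K,\,i/K]$, independently for $i=1,\dots,K$. We measure the signal's slope against the ramp's by
$$\rho=\max_t|x'(t)|/\lambda,$$
and assume $\rho<1$.

The ramp meets the signal at the time $t_i$ that solves $\psi(t_i)=\tau_i$, where $\psi(t)=t-(x(t)+A)/\lambda$. The map $\psi$ is increasing and satisfies $\psi(t+1)=\psi(t)+1$. Hence the $t_i$ are well defined and independent. For a 1-periodic function $f$, put $\hat\mu f=\frac1K\sum_if(t_i)$ and $\mu f=\mathbb E\,\hat\mu f$. A change of variables gives
$$\mu f=\int_0^1f(\psi^{-1}(\tau))\,d\tau=\int_0^1f(t)\Big(1-\frac{x'(t)}{\lambda}\Big)dt.\tag{1}$$
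This identity accounts for the dependence of the times on the signal. We do not need the random signal phase assumed in [1].

The design in [1] also mentions an unspecified rule that keeps ramps from overlapping, which we leave out of the model. A ramp lasts at most $2A/\lambda$, so an overlap has probability at most $2A^2K^3/\lambda^2$. A rule that acts only on overlaps adds at most this amount to the failure probability in Theorem 1.

## 3. RECONSTRUCTION ALGORITHM

### 3.1. The measurement matrix

The data are $y=BX+\xi$, where $B_{in}=e_n(t_i)/\sqrt K$ and $\xi$ is arbitrary noise. Unmarked norms are Euclidean norms or the corresponding operator norms. Put $G=B^HB$ and $\bar G=\mathbb E\,G$. Then $v^HGv=\hat\mu|p_v|^2$ and $v^H\bar Gv=\mu|p_v|^2$, so (1) and Parseval's identity give
$$\|\bar G-\mathrm{Id}\|\le\rho .\tag{2}$$

The vector $v_U$ agrees with $v$ on $U$ and is zero elsewhere. The vector $[v]_s$ keeps $s$ entries of largest modulus, with ties broken arbitrarily. The moduli of the entries of $X$, in decreasing order, are $X_1^*\ge X_2^*\ge\cdots$.

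### 3.2. ALGORITHM 1

With $\Phi(v)=v+B^H(y-Bv)$, the decoder of [1] is as follows.

> 1. Let $T$ index the $2s$ entries of $B^Hy$ of largest modulus.
> 2. Let $X^{(0)}$ minimize $\|y-Bv\|$ over vectors $v$ supported on $T$.
> 3. Repeat $X^{(i+1)}=[\Phi(X^{(i)})]_s$. After $I\ge1$ passes, output $\tilde X=X^{(I)}$.

In [1] the loop ends when the residual norm changes by at most a tolerance $\theta$. The theorem there assumes the gap condition
$$(X_s^*)^2\ge2\alpha\|X\|^2/s+(X_{s+1}^*)^2\tag{3}$$
for a constant $\alpha>0$, which forces $\alpha\le1/2$. It claims that $K=O(s/\epsilon^2)$ samples give, with probability $1-O(\epsilon^2)$,
$$\|X-\tilde X\|^2\le2\max\left\{\theta^2,\ \frac{\|X-[X]_s\|^2+c(B)\|\xi\|^2}{1-\alpha}\right\}.\tag{4}$$
It also claims $I<\log(\|X\|/\theta)$, runtime $O(IN\log N)$ and storage $O(N)+O(sK)$. Our corrected statement follows.

**Theorem 1** *There is an absolute constant $C$ with the following property. Let $1\le s\le N/2$, $0<\alpha\le1/2$, $0<\epsilon<1$ and $\theta>0$. In the model of Section 2, suppose that $\rho\le1/25$ and*
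$$K\ge C\,s\log N\,\big(\log^22s+\alpha^{-2}\epsilon^{-2}\big).$$
*Then, with probability at least $1-\epsilon^2$, the bound (4) holds with $c(B)=36/\alpha^2$ for every $\xi$ and every $I\ge1$, provided that either*

*(a) $I\ge1+\log_{10}(\|X\|/\theta)$, or*

*(b) the gap condition (3) holds and $\rho\le\alpha/(16\sqrt s)$.*

*The divisor $1-\alpha$ in (4) may be omitted. For $K\le N$ and a fixed working precision, the runtime is $O(IN\log N)$ and the storage is $O(N)$.*

Case (a) needs no gap. Case (b) allows any stopping rule, including the residual test of [1] with any cap on $I$. As in [1], the error bound refers to exact arithmetic.

### 3.3. Analysis of ALGORITHM 1

We use two textbook inequalities [11]. Hoeffding's inequality, applied to real and imaginary parts, says that independent complex variables with $|Z_l|\le b_l$ satisfy
$$\Pr\Big(\Big|\sum_l(Z_l-\mathbb EZ_l)\Big|>u\Big)\le4\exp\Big(-\frac{u^2}{4\sum_lb_l^2}\Big).\tag{H}$$
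Bernstein's inequality implies that a sum $Y$ of independent indicators satisfies, for $L>0$ and $0<\eta\le1/2$,
$$\Pr\big(|Y-\mathbb EY|>\eta\,\mathbb EY+L/\eta\big)\le2e^{-L}.\tag{B}$$

Throughout, $\delta=1/400$. The first lemma concerns one fixed vector. Its proof is a standard argument for Nemirovski's inequality [12].

**Lemma 2** *For each fixed $h\in\mathbb C^N$,*
$$\mathbb E\|(G-\bar G)h\|_\infty^2\le32\log(4eN)\,\|h\|^2/K.$$

**Proof:** We have $Gh=\sum_iW_i$, where the vectors $W_i=K^{-1}p_h(t_i)\big(\overline{e_n(t_i)}\big)_n$ are independent. By symmetrization, the left side is at most $4\,\mathbb E\|\sum_i\pm W_i\|_\infty^2$, with independent random signs.

Condition on the times, and let $Q=\sum_i\|W_i\|_\infty^2=\hat\mu|p_h|^2/K$. By (H) and a union bound, $\|\sum_i\pm W_i\|_\infty^2$ exceeds $z$ with probability at most $\min\{1,4Ne^{-z/(4Q)}\}$. The integral of this over $z>0$ is $4Q\log(4eN)$. Finally, $\mathbb EQ\le2\|h\|^2/K$ by (1). ∎

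The second lemma concerns all sparse vectors at once.

**Lemma 3** *Let $K\ge C's\,(\log^2(2s)\log N+\log(2/\epsilon))$, with $C'$ a large absolute constant. With probability at least $1-\epsilon^2/2$, every principal submatrix of $G-\bar G$ of order at most $6s$ has norm at most $\delta$.*

**Proof:** Put $\eta=\delta/31$, $R=\sqrt{12s}$ and $\Lambda=4\eta^{-2}\log(4R^2/\eta)$. Call the $4N$ functions $\pm e_n,\pm\mathrm ie_n$ *atoms*. To each tuple $a=(a_1,\dots,a_m)$ of atoms attach the set
$$F_a=\{t:|a_1(t)+\dots+a_m(t)|>\sqrt{\Lambda m}\}.$$
Let $L_m=m\log8N+\log(4/\epsilon^2)$. By (B), we have
$$|\hat\mu(F_a)-\mu(F_a)|\le\eta\,\mu(F_a)+\frac{L_m}{\eta K}\quad\text{for all }m\ge1\text{ and all }a,\tag{5}$$
except with probability $\sum_m(4N)^m\,2e^{-L_m}=\epsilon^2/2$.

Assume (5). Let $v$ be a $6s$-sparse unit vector and put $p=p_v$. Since $G-\bar G$ is Hermitian, it suffices to show that $\big|\hat\mu|p|^2-\mu|p|^2\big|\le\delta$.

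*One amplitude.* We have $\sum_n(|\mathrm{Re}\,v_n|+|\mathrm{Im}\,v_n|)\le R$. So $|p|\le R$, and for every $R'\ge R$ the function $p/R'$ is a convex combination of atoms, with any spare weight spread evenly over all of them.

For $u\in[\eta,R]$, take $m=m(u)=\lceil\Lambda R^2/u^2\rceil$ and $R'=u\sqrt{m/\Lambda}\ge R$. Draw independent atoms $a_1,\dots,a_m$ with mean $p/R'$. Then
$$q=\frac{u}{\sqrt{\Lambda m}}\,(a_1+\dots+a_m)$$
has mean $p$, and $F_a=\{|q|>u\}$. At each $t$, (H) gives
$$\Pr{}_a\big(|q(t)-p(t)|>\eta u\big)\le4e^{-\eta^2\Lambda/4}=\eta/R^2.$$
Therefore $f_u(t)=\Pr_a(t\in F_a)$ satisfies
$$\mathbf 1\{|p|>(1+\eta)u\}-\eta/R^2\ \le\ f_u\ \le\ \mathbf 1\{|p|>(1-\eta)u\}+\eta/R^2 .$$

*All amplitudes.* Let $f=\int_\eta^R2uf_u\,du$. Integrating the last display gives, at every $t$,
$$\frac{|p|^2}{(1+\eta)^2}-2\eta\le f\le\frac{|p|^2}{(1-\eta)^2}+\eta,\qquad\text{and so}\qquad\big||p|^2-f\big|\le3\eta(f+1).\tag{6}$$
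Since $\mu|p|^2\le2$, we have $\mu f\le3$.

Now average (5) over $a$ and integrate against $2u\,du$. Because $m(u)\le2\Lambda R^2/u^2$,
$$|\hat\mu f-\mu f|\le\eta\,\mu f+\frac{4\Lambda R^2\log(R/\eta)\log8N+R^2\log(4/\epsilon^2)}{\eta K}\le4\eta,$$
where the last step holds for large $C'$. In particular $\hat\mu f\le4$. Applying (6) under both $\hat\mu$ and $\mu$ gives
$$\big|\hat\mu|p|^2-\mu|p|^2\big|\le15\eta+4\eta+12\eta=\delta.\qquad∎$$

**Proof of Theorem 1:** Let $h=X-[X]_{2s}$. Take $C$ large, and apply Lemma 2 with Markov's inequality to $X$ and to $h$. With probability at least $1-\epsilon^2$, the conclusion of Lemma 3 holds together with
$$\|(G-\bar G)w\|_\infty\le\delta\alpha\|w\|/\sqrt s\qquad\text{for }w\in\{X,h\}.\tag{7}$$
The rest is deterministic. Let $S$ index the $s$ largest entries of $X$, and write
$$\sigma=\|X_{S^c}\|,\qquad\nu=\|\xi\|,\qquad\Delta=\|X_{S\setminus T}\|,\qquad d_i=\|X-X^{(i)}\|.$$

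*The basic inequality.* Let $|U|\le2s$, and let $v$ be $2s$-sparse. By (2) and Lemma 3, the $U\times U$ block of $G-\mathrm{Id}$ has norm at most $1/20$. Hence step 2 has a unique solution, and $\|(B^H\xi)_U\|\le2\nu$.

Write $X-v=([X]_{2s}-v)+h$. Since $[X]_{2s}$ is a best $2s$-term approximation, $\|h\|\le\|X-v\|$. So the first summand, which is $4s$-sparse, has norm at most $2\|X-v\|$. Applying (2) to $X-v$, Lemma 3 to the first summand and (7) to the second gives
$$\big\|((G-\mathrm{Id})(X-v))_U\big\|\le(\rho+2\delta+\sqrt2\,\delta)\|X-v\|\le\tfrac1{20}\|X-v\|.$$
Since $\Phi(v)-X=(G-\mathrm{Id})(X-v)+B^H\xi$, we obtain
$$\|(\Phi(v)-X)_U\|\le\tfrac1{20}\|X-v\|+2\nu.\tag{8}$$
This holds for all such $v$ and $U$, even if they depend on the data.

*Least squares.* The normal equations say that $X^{(0)}=\Phi(X^{(0)})_T$. By (8),
$$d_0\le\|X_{T^c}\|+d_0/20+2\nu,\qquad\text{so}\qquad d_0\le\tfrac{10}9(\sigma+4\nu+\Delta).$$

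*Thresholding.* Let $U$ be the union of $S$ and the $s$ indices kept in $X^{(i+1)}$. Let $w$ equal $\Phi(X^{(i)})$ on $U$ and $X$ elsewhere. The kept entries are the largest ones of $w$ within $U$, so
$$\|w-X^{(i+1)}\|\le\|w-w_S\|\le\sigma+\|w-X\|.$$
By (8), $d_{i+1}\le\sigma+2\|w-X\|\le\sigma+4\nu+d_i/10$. Induction gives
$$d_I\le\tfrac{10}9\big(\sigma+4\nu+10^{-I}\Delta\big).\tag{9}$$

*Case (a).* Here $10^{-I}\Delta\le10^{-I}\|X\|\le\theta/10$.

*Case (b).* Put $\gamma=\alpha\|X\|/\sqrt s$. Since $X_s^*\le\|X\|/\sqrt s$, condition (3) gives $X_s^*-X_{s+1}^*\ge\gamma\ge\alpha X_s^*$. Thus
$$|X_j|-|X_k|\ge\max\{\gamma,\alpha|X_j|\}\qquad(j\in S,\ k\notin S).$$
By (2) and (7), $B^Hy$ differs from $X+B^H\xi$ by at most $\gamma/4$ in each entry. Match the indices $j\in S\setminus T$ to distinct indices $k\in T\setminus S$. Step 1 preferred $k$ to $j$, so
$$|(B^H\xi)_j|+|(B^H\xi)_k|\ge|X_j|-|X_k|-\gamma/2\ge\alpha|X_j|/2.$$
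Squaring and summing over these pairs, which involve at most $2s$ indices, gives $\alpha^2\Delta^2/4\le2(2\nu)^2$. Hence $\Delta\le6\nu/\alpha$.

*The error bound.* In both cases, (9) and $\alpha\le1/2$ give $d_I\le\frac{10}9(\sigma+3\nu/\alpha)+\theta/9$. By Cauchy–Schwarz,
$$d_I\le\Big(\frac{10}9\cdot\frac{\sqrt5}2+\frac19\Big)\max\Big\{\theta,\sqrt{\sigma^2+36\nu^2/\alpha^2}\Big\}.$$
The constant in front is less than $\sqrt2$, which proves (4) without the divisor $1-\alpha$.

*Cost.* As in [1], the nonequispaced FFT [13] multiplies by $B$ or $B^H$ to fixed precision in $O(N\log N)$ time and $O(N)$ space. Step 1 and each pass use at most two such products and one linear-time selection. Step 2 is solved by iterating $v\mapsto\Phi(v)_T$. This map contracts by a factor $1/20$ on vectors supported on $T$, so fixed precision takes $O(1)$ further products. ∎

### 3.4. The sample count must grow with the block length

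**Theorem 4** *Let $N$ be odd and sufficiently large, and let $K\le(\log N)/2000$. Fix any ramp parameters $A,\lambda>0$ in the model of Section 2, and any reconstruction rule. There are a tolerance $\theta>0$ and a real signal satisfying (3) with $s=2$ and $\alpha=1/4$, for which (4) fails with probability greater than $1/2$ when $\xi=0$. The signal can have arbitrarily small $\rho$, and the conclusion also holds if its phase is randomized.*

**Proof:** Write $N=2M+1$ and $D=N^{-1}\sum_{|k|\le M}e_k$. Let $g$ be the centered real Gaussian trigonometric polynomial with covariance $D(t-t')/400$. Independently, take $n$ uniform on $\{1,\dots,M\}$ and $\varphi$ uniform on $[0,2\pi]$. For a small $\kappa>0$, set
$$z(t)=2\cos(2\pi nt+\varphi)+g(t),\qquad x=\kappa z,\qquad\theta=\kappa/10.$$

The event $\mathcal E=\{\|g\|_{L^2}\le1/10\}$ has probability at least $3/4$ by Markov's inequality. On $\mathcal E$ we have
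$$|X_{\pm n}|\ge0.9\kappa,\qquad\|X-[X]_2\|\le0.1\kappa,\qquad\|X\|^2\le2.3\kappa^2,$$
so (3) holds. Moreover, (4) would give $\|X-\tilde X\|<\kappa/6$, and $n$ would be the positive frequency at which $|\tilde X|$ is largest. We show that no rule can find $n$.

First suppose that the samples are taken at the times $t_i^0=\tau_i+A/\lambda$, which are independent of the signal. Then
$$\mathbb E\sum_{i\ne j}D(t_i^0-t_j^0)^2\le K^2\int_0^1D^2=K^2/N.$$
So, except with probability $4K^2/N$, the matrix $\Sigma=(D(t_i^0-t_j^0)/400)_{ij}$ has all eigenvalues at least $1/800$.

Fix such times and fix $\varphi$. Given $n$, the vector $(z(t_i^0))_i$ has law $\mathcal N(b,\Sigma)$ with $\|b\|^2\le4K$. For all real $w$,
$$(w-b)^\top\Sigma^{-1}(w-b)\ge\tfrac12w^\top\Sigma^{-1}w-3200K.$$
Its density is therefore at most $2^{K/2}e^{1600K}\le e^{1601K}$ times the density of $\mathcal N(0,2\Sigma)$, which does not depend on $n$. Summing over the $M$ possible answers, any rule finds $n$ with probability at most
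$$e^{1601K}/M+4K^2/N.$$
This is less than $1/8$ for large $N$.

Now consider the true times. On $\mathcal E$, both $z$ and $z'$ are bounded in terms of $N$ alone. So for small $\kappa$ we have $|x|\le A$, and $\rho\to0$ as $\kappa\to0$. The density of $t_i$ is $K(1-x'/\lambda)$ on $\psi^{-1}([(i-1)/K,i/K])$. As $\kappa\to0$, it converges in $L^1$ to the density of $t_i^0$, uniformly on $\mathcal E$.

Thus, for small $\kappa$, the probability that $\mathcal E$ and (4) both hold is less than $1/4$. Some signal in $\mathcal E$ therefore has success probability less than $1/3$. Finally, the law of $z$ given $\mathcal E$ is invariant under time shifts and under rotations of the phases of its tones. The same averaging therefore applies when the phase is randomized. ∎

To refute the claim in [1], fix $s=2$ and $\alpha=1/4$, and take $\epsilon$ so small that the claimed failure probability is below $1/2$. The claimed $K$ is then a constant, and Theorem 4 applies for large odd $N$.

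## 4. RESULTS AND DISCUSSION

**Number of samples** For fixed $\alpha$, Theorem 1 needs $K=O(s\log N/\epsilon^2)$ whenever $s$ is bounded or $\epsilon\le1/\log2s$. In that range it adds only the factor $\log N$ to the count in [1]. For $s=2$ and fixed $\epsilon$, Theorem 4 shows that this factor is necessary. We do not claim that the term $\log^22s$ is necessary, and the results of [9] suggest that a longer argument could reduce it.

**Ramp slope** By (1), the bias $\bar G-\mathrm{Id}$ for a fixed signal is determined by $x'/\lambda$. It does not shrink as $K$ grows, which is why we impose a slope condition. That condition and (2) take the place of Lemma 2 of [1]. We have not optimized the constants and prove nothing for shallow ramps.

**Stopping** We do not prove that the residual test of [1], used alone, fires within $\log(\|X\|/\theta)$ passes. In case (a), a prescribed number of passes of that order suffices. In case (b), the first pass already satisfies (4) and every later pass preserves it, so the loop may be cut off at any point.

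## 5. CONCLUSION

The rand PPM recovery theorem is false with a sample count independent of the block length. Its error bound holds for the original decoder with $O(s\log N(\log^22s+\epsilon^{-2}))$ samples for fixed $\alpha$, given independent ramp starts, a steep enough ramp and a prescribed or capped number of passes. The only probabilistic tools in the proof are symmetrization and the inequalities of Markov, Hoeffding and Bernstein.
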